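# A Short Proof of Mean-Square Tracking in Time-Varying Distributed Optimization for Stochastic Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Huang (2025) designed a distributed protocol by which agents subject to Brownian noise follow the minimizer of a time-varying sum of costs. Their main theorem states that the tracking error is exponentially ultimately bounded in mean square, and its proof passes through two fixed-time convergence theorems. This paper gives a direct proof that needs neither of them. The local gradients at the optimum sum to zero, so they act only on the disagreement between agents, where the linear coupling absorbs them. The theorem is false as printed, and we prove it with three corrections, each justified by a counterexample. The exponent is changed, a term for the difference between local gradients is added, and the Hessian hypotheses are imposed along trajectories, as the original proof uses them. The printed ultimate bound is recovered under an explicit condition on the coupling gain.

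**Index Terms:** Distributed optimization, stochastic multi-agent systems, time-varying costs, mean-square boundedness.

## I. Introduction

In distributed optimization, a network of agents minimizes a sum of costs while each agent knows one summand and communicates only with its neighbors. The subject goes back to Tsitsiklis et al. [1] and the subgradient method of [2]. With constant gains, such schemes generally reach only a neighborhood of the optimum, because the local gradients do not vanish there. Yuan et al. [3] quantified this for decentralized gradient descent, and Kim et al. [4] studied the related effect in strongly coupled heterogeneous systems.

When the costs vary in time, the optimum becomes a trajectory to be tracked. The continuous-time protocols of [5], [6] combine a gradient term, a consensus term and a prediction term containing an inverse Hessian. The required network averages can be estimated in finite time by the signum method of Chen et al. [7]. A contraction treatment of centralized tracking is given in [8].

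Li and Huang [9] carried this program to stochastic multi-agent systems (SMASs). Their main result, [9, Theorem IV.3], states that the tracking error is globally exponentially ultimately bounded in mean square (MS-GEUB). Their argument establishes fixed-time convergence of a Hessian estimator, then practical fixed-time consensus in probability, and finally tracking. Their later work [10], on a gradient-free protocol, again pairs a consensus theorem with a tracking bound. We know of no other proof of the theorem in [9].

This paper makes two contributions. First, it removes the consensus stage and both fixed-time Lyapunov criteria. What remains is one differential inequality for the estimator and one application of Itô's formula, valid from time zero. Second, it shows that the printed theorem cannot be proved verbatim and supplies a corrected statement for the same protocol and gain conditions.

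The tools are classical. The protocol and the quadratic Lyapunov function come from [9], and the estimator inequality follows the idea of [7]. Balancing heterogeneity against coupling is familiar from [3], [4], and the moment estimate is of the kind used in [11], [12].

Section II collects the preliminaries, and Section III states and proves the theorem. Section IV gives the counterexamples, which the proof does not use. Section V concludes.

## II. Preliminaries

### A. Graph theory and notations

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_F$ for the Frobenius norm. The maps $\operatorname{sign}(y)$ and $\operatorname{sig}^p(y)=\operatorname{sign}(y)|y|^p$ act entrywise. For a cost $f_i(t,x)$, the gradient and Hessian in $x$ are $\nabla f_i$ and $H_i$, and $\nabla_{xt}f_i=\partial_t\nabla f_i$.

A digraph on $N\ge2$ nodes with weights $a_{ij}\ge0$ is *detail-balanced* if $\tilde a_{ij}=\xi_ia_{ij}$ is symmetric for some $\xi_i>0$. Let $\mathcal L_1$ and $\mathcal L_2$ be the Laplacians of $[\tilde a_{ij}]$ and $[\tilde a_{ij}^2]$. If the graph is strongly connected, their second smallest eigenvalues are positive. For vectors $y_i$ with mean $\bar y$, the Rayleigh principle [13] gives

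$$
\sum_{i<j}\tilde a_{ij}^{\,m}\|y_i-y_j\|^2\ge\lambda_2[\mathcal L_m]\sum_i\|y_i-\bar y\|^2,\qquad m=1,2. \tag{1}
$$

If $\theta_{ij}=-\theta_{ji}$, pairing $(i,j)$ with $(j,i)$ gives

$$
\sum_{i,j}\tilde a_{ij}\theta_{ij}=0,\qquad
\sum_{i,j}\tilde a_{ij}\,y_i^\top\theta_{ij}=\sum_{i<j}\tilde a_{ij}(y_i-y_j)^\top\theta_{ij}. \tag{2}
$$

### B. Stability

**Definition II.1.** An error process with mean square $v(t)$ is MS-GEUB if $v(t)\le C_1v(0)e^{-\lambda t}+C_2$ for all $t\ge0$, where $C_1,C_2,\lambda>0$ do not depend on the initial state.

**Lemma II.1.** Let $V\ge0$ be an Itô process whose drift is at most $-aV+c$ on $[s,t]$, where $a\in\mathbb R$, $c\ge0$ and $\mathbb EV_s<\infty$. Then

$$
\mathbb EV_t\le e^{-a(t-s)}\,\mathbb EV_s+c\int_s^te^{-a(t-\tau)}\,d\tau .
$$

*Proof.* The drift of $e^{a\tau}V_\tau$ is at most $ce^{a\tau}$. Stop this process along a localizing sequence for its martingale part, take expectations, and apply Fatou's lemma. ∎

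## III. Distributed Optimization Problem

**Problem 1.** The agents obey

$$
dx_{it}=u_i^d\,dt+\sigma_i(t,x_{it})\,dB(t),\qquad x_{it}\in\mathbb R^n,\quad \mathbb E\|x_{i0}\|^2<\infty,
$$

where $B$ is a Brownian motion. With $x_t^*=\arg\min_x\sum_if_i(t,x)$, the task is to bound

$$
v(t)=\mathbb E\Big[\frac1N\sum_i\|x_{it}-x_t^*\|^2\Big].
$$

The protocol and estimator of [9] are

$$
u_i^d=-\sum_j\tilde a_{ij}\,\phi(x_{it}-x_{jt})-\gamma_4\nabla f_i(t,x_{it})-z_{it}^{-1}\nabla_{xt}f_i(t,x_{it}), \tag{3}
$$

$$
z_{it}=\zeta_{it}+H_i(t,x_{it}),\qquad \dot\zeta_{it}=-\sum_j\tilde a_{ij}\,\psi(z_{it}-z_{jt}), \tag{4}
$$

where

$$
\begin{aligned}
\phi(y)&=\alpha_2\operatorname{sig}^p(y)+\beta_2\operatorname{sig}^q(y)+\gamma_3y,\\
\psi(y)&=\alpha_1\operatorname{sig}^p(y)+\beta_1\operatorname{sig}^q(y)+\gamma_2\operatorname{sign}(y).
\end{aligned}
$$

All gains are positive, $0<p<1<q$, and the $\zeta_{i0}$ are fixed matrices with $\sum_i\zeta_{i0}=0$. The last term of $\phi$ is written $\gamma_3\operatorname{sig}(y)$ in [9] and is treated there as linear.

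Equation (4) is understood in Filippov's sense [14]: $\operatorname{sign}(0)$ may take any value in $[-1,1]$, with opposite values at the two ends of an edge. As in [9], existence of a solution is part of the setting. Our estimates hold for every solution.

**Assumption III.1.** The graph is strongly connected and detail-balanced, and $\|\sigma_i(t,x)\|_F\le\bar\sigma$.

**Assumption III.2.** Each $\nabla f_i$ is $C^1$ in $(t,x)$. There are $L_1,L_2,L_4,h_d>0$ and $L_3,L_5\ge0$ such that, for all $i,j,t,x,y$:

1. $f_i(t,\cdot)$ is $L_1$-strongly convex and $H_i(t,x)\succeq h_dI$;
2. $\|\nabla f_i(t,x)-\nabla f_j(t,y)\|\le L_2\|x-y\|+L_3$;
3. $\|\nabla_{xt}f_i(t,x)-\nabla_{xt}f_j(t,y)\|\le L_4\|x-y\|+L_5$.

Put $H_t^*=\frac1N\sum_iH_i(t,x_t^*)$, so that $H_t^*\succeq h_dI$. By strong convexity and the implicit function theorem, $x_t^*$ is unique and $C^1$, and

$$
\sum_i\nabla f_i(t,x_t^*)=0,\qquad H_t^*\dot x_t^*=-\frac1N\sum_j\nabla_{xt}f_j(t,x_t^*). \tag{5}
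$$

**Assumption III.3.** For every choice of initial states, the matrices $H_{it}=H_i(t,x_{it})$ almost surely satisfy the following:

1. they are locally absolutely continuous in $t$, with $\|\dot H_{it}-\dot H_{jt}\|\le L_H$ almost everywhere;
2. $\frac1N\sum_iH_{it}=H_t^*$ for all $t\ge0$.

**Remark III.1.** Assumptions III.1 and III.2 are taken from [9]. The Hessian hypotheses printed there concern fixed arguments:

$$
\Big\|\tfrac{d}{dt}H_i(t,x)-\tfrac{d}{dt}H_j(t,y)\Big\|\le L_H,\qquad \sum_iH_i(t,x)=\sum_iH_i(t,y). \tag{6}
$$

They are applied, however, in the form of Assumption III.3. Part 1 is used in [9, (12)], and part 2 is used in the proof of [9, Theorem IV.3] to identify $z_{it}$ with the Hessian at $x_t^*$. The two forms agree when the Hessians do not depend on the state. Example IV.3 shows that (6), taken literally, does not even keep the error bounded.

The gain conditions of [9, Theorems IV.1 and IV.3] are

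$$
\gamma_2\ge\frac{L_H\sqrt{2N}}{\sqrt{\lambda_2[\mathcal L_2]}},\qquad \gamma_4>\frac{4L_4}{h_dL_1}, \tag{7}
$$

and the inequality printed there is

$$
v(t)\le v(0)e^{-k_5t}+\frac{2k_5}{k_4},\qquad k_4=L_1\gamma_4-\frac{4L_4}{h_d},\quad k_5=\frac{2L_5^2}{L_4h_d}+\frac{\bar\sigma^2}{2}. \tag{8}
$$

We begin with the estimator, for which the signum term alone suffices.

**Lemma III.1.** Under Assumptions III.1–III.3 and (7), $z_{it}=H_t^*$ for all $i$ and all $t\ge T$, where

$$
T=\frac1\nu\Big(\sum_i\|\zeta_{i0}\|^2\Big)^{1/2},\qquad \nu=\gamma_2\sqrt{\lambda_2[\mathcal L_2]}-\sqrt N L_H>0.
$$

*Proof.* Varying one initial state in Assumption III.3(2) shows that each $H_i(0,\cdot)$ is constant. Hence $\nabla f_i(0,\cdot)-\nabla f_j(0,\cdot)$ is affine. It is also bounded by $L_3$, so these Hessians coincide and $z_{i0}-H_0^*=\zeta_{i0}$.

Fix a matrix entry, and let $w_i$ be that entry of $z_{it}-H_t^*$. By (2), $\sum_i\zeta_{it}$ remains zero, so $\sum_iw_i=0$. By Assumption III.3,

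$$
\dot w_i=-\sum_j\tilde a_{ij}\psi(w_i-w_j)+d_i,\qquad |d_i|\le L_H .
$$

Apply (2), then $\|\cdot\|_1\ge\|\cdot\|_2$ and (1). Almost everywhere,

$$
w^\top\dot w\le-\gamma_2\sum_{i<j}\tilde a_{ij}|w_i-w_j|+\sqrt NL_H\|w\|\le-\nu\|w\| .
$$

Thus $\|w\|$ decreases at speed at least $\nu$ until it vanishes, and then stays zero. Finally, $\|w(0)\|\le\nu T$. ∎

The next lemma is the main step, and it does not use Assumption III.3. Set

$$
\kappa=\frac{\gamma_4^2L_3^2}{2\gamma_3\lambda_2[\mathcal L_1]} .
$$

**Lemma III.2.** Let Assumptions III.1–III.2 hold. Suppose that $v(s)<\infty$ and that, almost surely on $[s,t]$ and for all $i$,

$$
\|z_i^{-1}\|\le\mu,\qquad \|(I-z_i^{-1}H^*)\dot x^*\|\le\eta
$$

with constants $\mu>0$ and $\eta\ge0$. Then

$$
v(t)\le e^{-a(t-s)}v(s)+c\int_s^te^{-a(t-\tau)}\,d\tau,
$$

where $a=2\gamma_4L_1-3\mu L_4$ and $c=\dfrac{(\mu L_5+\eta)^2}{\mu L_4}+\bar\sigma^2+\kappa$.

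*Proof.* Suppress the time argument, and put $e_i=x_i-x^*$ and $g_i=\nabla f_i(x^*)$. By (5), $\sum_ig_i=0$, and so $\|g_i\|=\|\frac1N\sum_j(g_i-g_j)\|\le L_3$. By (3),

$$
de_i=-(P_i+Q_i+R_i)\,dt+\sigma_i\,dB,
$$

where

$$
\begin{aligned}
P_i&=\gamma_4\big(\nabla f_i(x_i)-g_i\big),\\
Q_i&=\sum_j\tilde a_{ij}\phi(e_i-e_j)+\gamma_4g_i,\\
R_i&=z_i^{-1}\big(\nabla_{xt}f_i(x_i)+H^*\dot x^*\big)+(I-z_i^{-1}H^*)\dot x^* .
\end{aligned}
$$

Strong convexity gives

$$
-2e_i^\top P_i\le-2\gamma_4L_1\|e_i\|^2. \tag{9}
$$

Let $\bar e$ be the mean of the $e_i$. Since the $g_i$ sum to zero, $\sum_ie_i^\top g_i=\sum_i(e_i-\bar e)^\top g_i$. Also $y^\top\phi(y)\ge\gamma_3\|y\|^2$. Using (2) and (1), and then completing the square, we get

$$
-2\sum_ie_i^\top Q_i\le\sum_i\Big(-2\gamma_3\lambda_2[\mathcal L_1]\,\|e_i-\bar e\|^2+2\gamma_4L_3\|e_i-\bar e\|\Big)\le N\kappa. \tag{10}
$$

By (5), the vector $\nabla_{xt}f_i(x_i)+H^*\dot x^*$ is the average over $j$ of $\nabla_{xt}f_i(x_i)-\nabla_{xt}f_j(x^*)$. Hence $\|R_i\|\le\mu L_4\|e_i\|+\mu L_5+\eta$, and Young's inequality gives

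$$
-2e_i^\top R_i\le3\mu L_4\|e_i\|^2+\frac{(\mu L_5+\eta)^2}{\mu L_4}. \tag{11}
$$

By Itô's formula and (9)–(11), the drift of $V=\frac1N\sum_i\|e_i\|^2$ is

$$
\frac1N\sum_i\Big(-2e_i^\top(P_i+Q_i+R_i)+\|\sigma_i\|_F^2\Big)\le-aV+c .
$$

Lemma II.1 completes the proof. ∎

Both initializations, $\zeta_{i0}=0$ and $\sum_i\zeta_{i0}=0$, are mentioned in [9]. The theorem treats each.

**Theorem III.1.** Let Assumptions III.1–III.3 and (7) hold, and put

$$
k=2\gamma_4L_1-\frac{3L_4}{h_d}>0,\qquad \rho=\frac1k\Big(\frac{L_5^2}{h_dL_4}+\bar\sigma^2+\kappa\Big).
$$

1. If $\zeta_{i0}=0$ for all $i$, then $z_{it}$ is always invertible and
$$
v(t)\le v(0)e^{-kt}+\rho\qquad\text{for all }t\ge0. \tag{12}
$$
2. If only $\sum_i\zeta_{i0}=0$, suppose that $\|z_{it}^{-1}\|\le M$ on $[0,T]$, with a constant $M$ independent of the initial states. Then $v(t)\le C(v(0)+1)e^{-kt}+\rho$ for all $t\ge0$, with $C$ independent of the initial states.

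In both cases the tracking error is MS-GEUB.

*Proof.* By Lemma III.1, $z_{it}=H_t^*\succeq h_dI$ for $t\ge T$. Lemma III.2 with $\mu=1/h_d$ and $\eta=0$ gives

$$
v(t)\le v(T)e^{-k(t-T)}+\rho,\qquad t\ge T. \tag{13}
$$

In case 1 we have $T=0$, and this is (12).

In case 2, apply Lemma III.2 from time zero with $\mu=M$ and $\eta=\max_{[0,T]}(1+M\|H^*\|)\|\dot x^*\|$. It gives $v(t)\le C_0(v(0)+1)$ on $[0,T]$, with $C_0$ independent of the initial states. Together with (13), this proves the claim with $C=C_0e^{kT}$. ∎

**Corollary III.1.** In case 1, for all $t\ge0$,

$$
v(t)\le v(0)e^{-2k_4t}+\frac{k_5}{k_4}+\frac{\kappa}{2k_4}.
$$

The ultimate bound is therefore at most the printed value $2k_5/k_4$ whenever

$$
\gamma_4^2L_3^2\le4k_5\gamma_3\lambda_2[\mathcal L_1].
$$

If in addition $k_5\le k$, then (8) holds verbatim.

*Proof.* Insert $k>2k_4$ and $L_5^2/(h_dL_4)+\bar\sigma^2\le2k_5$ in (12). The displayed condition says that $\kappa\le2k_5$. The last claim follows from (12) and $e^{-kt}\le e^{-k_5t}$. ∎

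Lemma III.2 also gives a result when Assumption III.3 fails.

**Corollary III.2.** Let Assumptions III.1–III.2, the printed hypotheses (6), and (7) hold. If $\dot x^*$ is bounded and $\|z_{it}^{-1}\|\le2/h_d$ at all times, then the tracking error is MS-GEUB with rate $2k_4$.

*Proof.* By (6) the average cost is quadratic, so Assumption III.2(2) gives $\|H_t^*\|\le L_2$. Apply Lemma III.2 with $\mu=2/h_d$ and $\eta=(1+\mu L_2)\sup_t\|\dot x_t^*\|$. Then $a>2k_4$. ∎

**Remark III.2.** Case 2 needs an invertibility hypothesis, since the choice $\zeta_{10}=-H_0^*$ gives $z_{10}=0$ and leaves (3) undefined. The theorem needs no lower bound on $\gamma_3$. It also bounds the mean-square disagreement, which never exceeds $v(t)$. The settling-time formulas of [9] are neither used nor reproved here.

**Remark III.3.** The first step of Lemma III.1 shows that Assumption III.2(2), inherited from [9], excludes quadratic costs with different Hessians. Our argument also covers such costs. Lemma III.2 uses part 2 of that assumption only at $x=y=x_t^*$, and part 3 only at $y=x_t^*$. Under these weaker conditions case 2 of the theorem remains valid, with $z_{i0}-H_0^*$ replacing $\zeta_{i0}$ in the formula for $T$.

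## IV. Examples

This section justifies the three corrections. Throughout, $n=1$, $N=2$, $\tilde a_{12}=1$ and $\zeta_{i0}=0$. Each example satisfies the printed hypotheses of [9] with $L_H=L_5=0$ and any $L_4>0$. The gains are arbitrary, and $L_4$ is taken small enough for (7).

**Example IV.1 (the term in $L_3$).** Let $f_1=\frac12(x-1)^2$, $f_2=\frac12(x+1)^2$, $\sigma_i=0$ and $x_{10}=x_{20}=0$. Here $x_t^*=0$, $L_1=L_2=h_d=1$, $L_3=2$ and $k_5=0$. With any exponent, (8) would force both agents to remain at the origin. But the drift of the first agent there is $\gamma_4\ne0$.

The term is lost in [9] when the coupling is dropped after approximate consensus and the inequality $\sum_if_i(t,x_{it})\ge\sum_if_i(t,x_t^*)$ is used. That inequality can fail when the states differ.

**Example IV.2 (the exponent).** Let $f_i=\frac12x^2$, $\sigma_i=\bar\sigma$ and $x_{10}=x_{20}=x_0$. Both agents follow the same Ornstein–Uhlenbeck process, so

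$$
v(t)=x_0^2e^{-2\gamma_4t}+\frac{\bar\sigma^2}{2\gamma_4}\big(1-e^{-2\gamma_4t}\big).
$$

If $\bar\sigma^2>4\gamma_4$, then $k_5>2\gamma_4$, and (8) fails at any fixed $t>0$ for large $x_0$. The exponent $k_5$ is presumably a misprint for $k_4$. As $L_4\to0$, the constants in (12) tend to the exact values $2\gamma_4$ and $\bar\sigma^2/(2\gamma_4)$.

**Example IV.3 (the Hessian hypotheses).** Let $\sigma_i=0$, $x_{i0}=0$ and

$$
f_1=\tfrac12(x-r(t))^2+\tfrac14\cos x,\qquad f_2=\tfrac12(x-r(t))^2-\tfrac14\cos x,
$$

where $r$ is smooth and nondecreasing with $r(0)=0$. Then $x_t^*=r(t)$, condition (6) holds, and we may take $L_1=h_d=\frac34$, $L_2=1$ and $L_3=\frac12$. We construct $r$ so that the error is unbounded.

With $\zeta=\zeta_1=-\zeta_2$ and $e_i=x_i-r$, the closed loop is

$$
z_1=1+\zeta-\tfrac14\cos x_1,\qquad z_2=1-\zeta+\tfrac14\cos x_2,
$$

$$
\dot\zeta=-\psi\big(2\zeta-\tfrac14\cos x_1-\tfrac14\cos x_2\big),\qquad \dot x_i=b_i+\dot r/z_i,
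$$

where $b_i=-\phi(e_i-e_{3-i})-\gamma_4\nabla f_i(t,x_i)$. The variable $\zeta$ cannot leave $[-\frac14,\frac14]$. Hence $z_i\in[\frac12,\frac32]$ and $|\dot\zeta|\le\psi(1)$, and by (2),

$$
\tfrac{d}{dt}\|e\|\le\sqrt2\,(\gamma_4/4+\dot r). \tag{14}
$$

Filippov solutions therefore continue for all time. For $m=1,2,\dots$, alternate the following two phases.

*Rest.* Hold $r$ at its current value, a multiple of $2\pi$. Both costs are then minimized at $r$, so $e\to0$ by strong convexity and (2). Eventually $\dot\zeta\ge\gamma_2$ whenever $\zeta\le\frac15$. Wait at least one time unit, until $\|e\|\le1$ and $\zeta$ has some value $\zeta_*\ge\frac15$.

*Motion.* Increase $r$ smoothly by $2\pi m$ during a time $\delta\le1$, and let $\Delta$ denote increments over this phase. By (14), the quantities $e$, $b_1$ and $\int|\dot x_1|\,dt$ are bounded independently of $\delta$. Also $\zeta-\zeta_*=O(\delta)$. Integrating $z_1\dot x_1=z_1b_1+\dot r$ gives

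$$
(1+\zeta_*)\Delta x_1-\tfrac14\Delta(\sin x_1)=2\pi m+O(\delta).
$$

Choose $\delta$ so small that the last term is at most $\frac12$. Then $\Delta x_1\le\frac56(2\pi m+1)$, and at the end of the phase $r-x_1\ge\pi m/3-2$.

Thus $\sup_tv(t)=\infty$. Since $|z_i^{-1}|\le2<2/h_d$ throughout, the example also shows that Corollary III.2 fails without the bound on $\dot x^*$.

## V. Conclusion

Mean-square tracking for the protocol of Li and Huang follows from an elementary estimator bound and the three inequalities (9)–(11). Keeping the coupling in the Lyapunov computation makes a consensus theorem unnecessary and supplies the term missing from the printed bound. For state-dependent Hessians, Corollary III.2 still assumes a bound on $z_{it}^{-1}$. Finding conditions on the costs that guarantee this bound is a natural next question.
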